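# How Many Predictor Values Identify a Semiparametric Mixture of Regressions?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mixture of at most $m$ linear regressions with constant mixing proportions and one unspecified error distribution is known to be identifiable if the support of the predictors contains an open set and no two regression hyperplanes are parallel. We prove that any $m+1$ levels of each predictor, fully crossed, can replace the open set. For regression with an intercept, $m$ levels can fail even when the errors are normal. If the number of components is known, it is enough that one hyperplane be parallel to no other. The open set can also be replaced by any set that is not covered by $m^2$ affine hyperplanes. For large $m$ and at least $m-1$ predictors, this number is optimal up to a factor $4+o(1)$, whereas $m$ would do for normal errors. Finally, with $m(2m-1)$ in place of $m^2$, distinct slopes and arbitrary component distributions remain identifiable when the mixing proportions are unrestricted positive functions of the predictors. No moment, symmetry or smoothness assumption is made about the errors.

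## 1 Introduction

Regression data often come from several unlabeled groups, each responding to the predictors in its own way. If the responses are linear and the groups share an error distribution, the law of $Y$ given $\mathbf X=\mathbf x\in\mathbb R^d$ is

$$g_{\mathbf x}=\sum_{j=1}^k\lambda_j\,\delta_{a_j+\mathbf x^\top\mathbf b_j}*F. \tag{1}$$

Here $\delta_a$ is the point mass at $a$, the star denotes convolution, and $F$ is any probability distribution on $\mathbb R$. The $\lambda_j$ are positive with sum one, and the pairs $(a_j,\mathbf b_j)$ are distinct. The number $k$ of components is at most a given bound $m$. In regression without an intercept, every $a_j$ is zero.

Hunter and Young (2011, Theorem 1 and Corollary 1) proved that Model (1) is identifiable when $F$ has a density, the slopes $\mathbf b_j$ are distinct, and the support of $\mathbf X$ contains an open set. In a remark following these results, they raised the question of how many support points are really needed and left it unanswered.

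The question arises in every designed experiment. Suppose, for instance, that a drug is given at four doses to a population with at most three types of patient, each type having its own slope. The support has no interior, and a larger sample does not change this. Our first theorem shows that any four doses identify the model, whatever the error distribution. Three doses may not.

Section 2 reviews earlier work. Section 3 shows that $m+1$ levels per predictor suffice and weakens the requirement of distinct slopes. Section 4 treats general supports and a larger model. The examples in Section 5 show how far the conditions are necessary, and the Appendix contains the proofs.

## 2 Three earlier approaches

Let $S$ be the closed support of $\mathbf X$. Let $\kappa(S)$ be the least number of affine hyperplanes of $\mathbb R^d$ that cover $S$, with $\kappa(S)=\infty$ if there is no finite cover. When $d=1$, this is the number of points in $S$. The results closest to ours fall into three groups.

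1. **Normal errors and general supports:**

   Hennig (2000) showed that mixtures of at most $m$ normal linear regressions are identifiable if $\kappa(S)>m$. We shall see that his condition remains sufficient for Model (1) with distinct slopes when $d=1$, and that it is far from sufficient in high dimension.

2. **Unspecified errors:**

   Ma et al. (2021) extended the theorem of Hunter and Young by giving each component its own mean-zero error density. They retain the open set, the constant proportions and the distinct slopes. Kitamura and Laage (2018) allow nonlinear regression functions under further regularity conditions. For two components, they also treat predictor-dependent proportions and give conditions involving only a few predictor values. Our results are confined to linear regressions, but they cover every number of components.

3. **Finitely many projections:**

   When $d=1$, the law $g_x$ is a projection of the planar law of (intercept plus error, slope). Without errors, the theorem of Hajós and Rényi applies: $m+1$ projections determine a distribution with $m$ atoms (Rényi, 1952; Heppes, 1956). With errors, the planar law is a mixture of $m$ product measures. Vandermeulen (2026) proves that $2m$ specially chosen projections determine such a mixture under an exponential moment condition. In that larger class he also shows that $2m-1$ projections never suffice and that the directions cannot be arbitrary. For Model (1), we need only $m+1$ arbitrary predictor values and no moments.

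## 3 Finitely many levels and identifiability

Relabeling the components does not change Model (1). Neither does adding a constant to all intercepts and subtracting it from the error. We call two parameter sets *equivalent* if they differ only in these ways, and identifiability means uniqueness up to equivalence. The shift cannot occur in regression without an intercept. With an intercept, it may be removed by requiring the smallest median of $F$ to be zero.

Consider two parameter sets $\theta$ and $\theta'$, with error distributions $F$ and $F'$. For each $\mathbf b\in\mathbb R^d$, collect the intercepts that go with slope $\mathbf b$:

$$\mu^{\mathbf b}=\sum_{j:\,\mathbf b_j=\mathbf b}\lambda_j\delta_{a_j},\qquad \nu^{\mathbf b}=\sum_{j:\,\mathbf b'_j=\mathbf b}\lambda'_j\delta_{a'_j}.$$

The idea of the argument is easiest to see when $d=1$. As Hunter and Young observed, comparing two predictor values eliminates $F$ and $F'$. What remains is a signed measure in the $(a,b)$-plane whose projection under $(a,b)\mapsto a+bx$ vanishes for every $x\in S$. This measure may have $m^2$ atoms of each sign, so the Hajós–Rényi theorem would ask for $m^2+1$ predictor values.

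To do better, we look at the convex hull of the atoms. As in the classical proof, each vanishing projection forces two edges of this polygon. The new step uses the concavity of the polygon's horizontal width to show that one of the two models can account for all these edges, with at most two edges per component. Hence a nonzero measure of this kind has at most $m$ vanishing projections.

**Theorem 1** *(Any $m+1$ levels) Suppose that $S$ contains a product $S_1\times\cdots\times S_d$ in which each factor has at least $m+1$ points. Let $\theta$ and $\theta'$ be parameter sets for Model (1), each with at most $m$ components, that give the same distribution of $(\mathbf X,Y)$.*

*(a) For every $\mathbf b\in\mathbb R^d$,*

$$\mu^{\mathbf b}*F=\nu^{\mathbf b}*F'. \tag{2}$$

*(b) If at least one regression hyperplane of $\theta$ is parallel to no other, and $\theta'$ has no more components than $\theta$, then $\theta$ and $\theta'$ are equivalent.*

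Applying part (b) with $\theta$ as the larger of the two models gives the following.

**Corollary 1** *(Distinct slopes) Under the support condition of Theorem 1, Model (1) is identifiable among parameter sets with at most $m$ components and distinct slopes. In particular, regression without an intercept is identifiable. In both cases the number of components is identified as well.*

Every nonempty open set contains a product of the required kind, so Corollary 1 includes both results of Hunter and Young. Section 5.1 shows that $m+1$ cannot be replaced by $m$ when there is an intercept. Section 5.2 shows that every pattern of parallel hyperplanes excluded by part (b) admits a counterexample.

**Remark:** For a single predictor and no intercept, two support points $x\ne0$ and $cx$ with $|c|<1$ suffice for every $m$. Indeed, near $t=0$ the ratio $\rho(t)$ of the characteristic functions of $F'$ and $F$ satisfies

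$$\rho(t)=\frac{\sum_j\lambda_je^{itxb_j}}{\sum_j\lambda'_je^{itxb'_j}},$$

and the same holds with $cx$ in place of $x$. Thus $\rho(t)=\rho(ct)$, and iteration gives $\rho=1$ near zero. The two sums are entire, so they agree everywhere. This identifies the slopes and proportions, and Lemma 1 of the Appendix then gives $F=F'$.

## 4 A hyperplane condition

Many supports contain no large product set. To handle them we use the covering number $\kappa(S)$. At the same time we enlarge the model to

$$g_{\mathbf x}=\sum_{j=1}^k\lambda_j(\mathbf x)\,\delta_{\mathbf x^\top\mathbf b_j}*G_j. \tag{3}$$

Here the $\mathbf b_j$ are distinct, and $G_j$ is an arbitrary probability distribution, the law of intercept plus error in component $j$. The $\lambda_j(\cdot)$ are arbitrary positive measurable functions with sum one. Pooling parallel components turns Model (1) into a case of Model (3) with constant proportions.

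**Theorem 2** *(General supports) Suppose that two parameter sets for Model (3), each with at most $m$ components, give the same distribution of $(\mathbf X,Y)$.*

*(a) If $\kappa(S)>m(2m-1)$, they have the same pairs $(\mathbf b_j,G_j)$ up to relabeling. Their proportions agree at $P_{\mathbf X}$-almost every point outside a union of at most $m(m-1)/2$ hyperplanes, which depends only on those pairs.*

*(b) If both have constant proportions and $\kappa(S)>m^2$, all their parameters agree up to relabeling. When $d=2$ and $m\ge2$, the condition $\kappa(S)>4m-4$ is enough for this conclusion.*

Some exceptional set is needed in part (a). If $G_1=G_2$, then only the sum $\lambda_1(\mathbf x)+\lambda_2(\mathbf x)$ enters the model at points where $\mathbf x^\top\mathbf b_1=\mathbf x^\top\mathbf b_2$.

**Corollary 2** *(Common errors on a general support) Theorem 1 and Corollary 1 remain true if their support condition is replaced by $\kappa(S)>m^2$.*

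For example, take polynomial regression, where $\mathbf X=(T,T^2,\ldots,T^d)$. For $d\ge 2$ the support has no interior even if $T$ is continuous. A hyperplane meets this curve in at most $d$ points, so any $dm^2+1$ values of $T$ satisfy the condition of Corollary 2.

In view of Theorem 1, one might expect Hennig's condition $\kappa(S)>m$ to suffice in every dimension. This is false, and so is every condition of the form $\kappa(S)>Cm$ with an absolute constant $C$.

**Theorem 3** *(The quadratic order is necessary) For each $\eta>0$ there is an $m_0$ with the following property. If $m\ge m_0$ and $d\ge m-1$, there is a finite set $S\subset\mathbb R^d$ with*

$$\kappa(S)>\left(\tfrac14-\eta\right)m^2$$

*on which two parameter sets for Model (1), having different sets of slopes, give the same conditional distributions. Both have $2\lfloor m/2\rfloor$ components, equal proportions and no intercept, and both error distributions are finite normal mixtures.*

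## 5 Examples

### 5.1 Too few levels

The following example is classical in tomography. For $m\ge2$, place a regular $2m$-gon in the $(a,b)$-plane, rotated so that its vertices have distinct $b$-coordinates. Let one model put equal weights on the even vertices and the other on the odd vertices. Give both standard normal errors.

Each of the $m$ edge directions is the kernel of $(a,b)\mapsto a+bx$ for exactly one $x$. Reflection in the perpendicular bisector of such an edge preserves $a+bx$ and exchanges even and odd vertices. The two models therefore agree at $m$ predictor values, although they have no slope in common. For $m=1$, take two lines that cross.

Further predictors may be added with zero coefficients. Thus, with an intercept, Corollary 1 can fail for every $m$ and $d$ as soon as one factor has only $m$ levels.

### 5.2 Every hyperplane parallel to another

Fix distinct slopes $\mathbf c_1,\ldots,\mathbf c_r$ and multiplicities $n_1,\ldots,n_r\ge2$. Let $Q_i$ be uniform on $\{0,\ldots,n_i-2\}$, and put $H=(\delta_0+\delta_1)/2$ and $H'=(\delta_0+2\delta_1)/3$. Define

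$$\mu^{\mathbf c_i}=r^{-1}Q_i*H,\quad F=H'*N(0,1),\qquad \nu^{\mathbf c_i}=r^{-1}Q_i*H',\quad F'=H*N(0,1).$$

Equation (2) holds, so the models agree at every $\mathbf x$. Both use the intercepts $0,\ldots,n_i-1$ with slope $\mathbf c_i$, but with different weights, so they are not equivalent.

### 5.3 A mixture and its mirror image

This example underlies Theorem 3. Let $n=2q\ge4$. Choose positive numbers $\alpha_1,\ldots,\alpha_q$, algebraically independent over $\mathbb Q$, with $\alpha_{i+1}\ge2\alpha_i$. Write $\bar\alpha$ for their mean. The predictor space is

$$\Lambda=\Big\{\mathbf x\in\mathbb R^n:\sum_jx_j=0\Big\}\cong\mathbb R^{n-1}.$$

The first model has regression functions $x_1,\ldots,x_n$ with equal weights. Its error is $\xi-\alpha_I+\bar\alpha$, where $\xi$ is standard normal and $I$ is independent and uniform on $\{1,\ldots,q\}$. The second model is obtained by changing the sign of every regression function and of the error. The two models have no slope in common, and they agree at $\mathbf x$ exactly when $g_{\mathbf x}$ is symmetric about zero.

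For each bijection $\sigma:j\mapsto(i_j,s_j)$ from $\{1,\ldots,n\}$ to $\{1,\ldots,q\}\times\{-1,1\}$, define the line

$$\ell_\sigma=\big\{(\alpha_{i_j}-\bar\alpha+cs_j)_{j=1}^n:\ c\in\mathbb R\big\}\subset\Lambda. \tag{4}$$

At a point of $\ell_\sigma$, the response in the first model is distributed as $\alpha_{I'}-\alpha_I+c\zeta+\xi$. Here $I'$ is a copy of $I$, $\zeta$ is a fair random sign, and all four variables are independent. This law is symmetric, so the models agree on every line (4). Lemma 3 in the Appendix shows that no hyperplane contains more than a fraction $(4+o(1))/n^2$ of these lines.

## 6 Discussion

For one predictor, an intercept and distinct slopes, $m+1$ is exactly the least number such that every design of that size identifies Model (1). The number is the same as for normal errors. With many predictors, leaving the error distribution unspecified has a real cost. If $d\ge m-1$, the largest covering number of a support that fails to identify the model with distinct slopes lies between $(1/4-o(1))m^2$ and $m^2$. For normal errors it is at most $m$.

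We have not found the best constant in this range. Nor do we know the order of growth in $m$ for fixed $d\ge3$. It is linear for $d\le2$, and our quadratic example needs a dimension that grows with $m$. Finally, all these thresholds concern the worst case. Particular smaller designs may identify the model, and the results say nothing about rates of estimation.

## References

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51:898–902.

Hennig, C. (2000). Identifiability of models for clusterwise linear regression. *Journal of Classification*, 17:273–296.

Heppes, A. (1956). On the determination of probability distributions of more dimensions by their projections. *Acta Mathematica Academiae Scientiarum Hungaricae*, 7:403–410.

Hunter, D. R. and Young, D. S. (2011). Semiparametric mixtures of regressions. Technical Report 11-02, Pennsylvania State University. Published in *Journal of Nonparametric Statistics*, 24(1):19–38, 2012.

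Kitamura, Y. and Laage, L. (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.

Ma, Y., Wang, S., Xu, L., and Yao, W. (2021). Semiparametric mixture regression with unspecified error distributions. *TEST*, 30:429–444. arXiv:1811.01117.

Maclagan, D. and Sturmfels, B. (2015). *Introduction to Tropical Geometry*. American Mathematical Society, Providence.

Rényi, A. (1952). On projections of probability distributions. *Acta Mathematica Academiae Scientiarum Hungaricae*, 3:131–142.

Vandermeulen, R. A. (2026). The silhouette operator: Identifiability of low-rank measures from one-dimensional projections. arXiv:2610.09687.

## A Identifiability

Let $\mathcal E$ be the ring of finitely supported signed measures on $\mathbb R$ under convolution. The *width* of a nonzero element is the diameter of its support. For two given parameter sets, write

$$\mathcal A=\{\mathbf x:g_{\mathbf x}=g'_{\mathbf x}\}.$$

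If the joint distributions agree, then $\mathbf X\in\mathcal A$ almost surely. Every closed set containing $\mathcal A$ then contains $S$.

We begin with a standard fact, also used by Hunter and Young (2011).

**Lemma 1** *If $A\in\mathcal E$ is nonzero and $M$ is a nonzero finite signed measure on $\mathbb R$, then $A*M\ne0$.*

**Proof:** The Fourier transform of $A$ is entire and not identically zero, so its zeros are isolated. If $A*M=0$, the continuous Fourier transform of $M$ vanishes on a dense set, and hence $M=0$. ■

For a finitely supported signed measure $D$ on pairs $(a,\mathbf b)$, let $D^{\mathbf b}\in\mathcal E$ be its restriction to slope $\mathbf b$, viewed as a measure in $a$. Let

$$D_{\mathbf x}=\sum_{\mathbf b}\delta_{\mathbf x^\top\mathbf b}*D^{\mathbf b}$$

be its image under $(a,\mathbf b)\mapsto a+\mathbf x^\top\mathbf b$. When $d=1$, we draw $a$ horizontally and call $b$ the *height*.

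**Lemma 2** *Let $\mu$ and $\nu$ be probability measures on $\mathbb R^2$ with at most $m$ support points each, and let $U,V\in\mathcal E$ be probability measures. Define $D$ by*

$$D^b=\mu^b*U-\nu^b*V.$$

*If $D\ne0$, then $D_x=0$ for at most $m$ values of $x$.*

**Proof:** Let $w$ be the width of $U$. By symmetry we may assume that $V$ has width at least $w$. Suppose that $D_x=0$ for $n\ge2$ distinct values of $x$. We show that $\mu$ has at least $n$ atoms.

Let $K$ be the convex hull of the support of $D$. For each of the $n$ values, consider the two faces of $K$ on which $a+bx$ is largest and smallest. Each contains an atom of $D$ and has total $D$-mass zero. It therefore contains atoms of both signs and is a nondegenerate, nonhorizontal segment. Different values of $x$ give different directions, so $K$ is a polygon with nonempty interior.

Write $[L(b),R(b)]$ for the section of $K$ at height $b$. We have found $n$ distinct edges on the right boundary $a=R(b)$ and $n$ on the left boundary $a=L(b)$. Call these $2n$ edges *marked*. The functions $R$ and $-L$ are concave, and so is $W=R-L$. Hence $J=\{b:W(b)\ge w\}$ is either empty or a closed interval $[u,v]$.

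We use two observations.

(i) *If $D^b\ne0$ and $b\notin J$, then $\mu$ has an atom at height $b$.* Otherwise $D^b=-\nu^b*V$. Its support would contain a translate of the support of $V$, giving $W(b)\ge w$.

(ii) *If $D^b$ has a positive atom, then $\mu$ has an atom at height $b$. If $D^b$ has two positive atoms more than $w$ apart, then $\mu$ has at least two atoms at height $b$.* Indeed, the positive atoms of $D^b$ lie in the support of $\mu^b*U$.

Now charge each marked edge to one height, using the first of these rules that applies.

1. If $J$ is empty, or the upper endpoint of the edge lies above $v$, charge the edge to the height of its upper endpoint.
2. If the lower endpoint lies below $u$, charge it to the height of its lower endpoint.
3. Otherwise the edge lies in the strip $u\le b\le v$. Charge it to the height of one of its positive atoms.

We claim that the number of charges at each height $b$ is at most twice the number of atoms of $\mu$ at that height.

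Suppose first that $b\notin J$. Only one of rules 1 and 2 can charge $b$, and it does so at most once from each side. Endpoints of edges are atoms of $D$, so (i) proves the claim.

Suppose next that $b\in\{u,v\}$. Only rule 3 can charge $b$. On each side, at most one marked edge contained in the strip reaches height $b$. Thus (ii) proves the claim.

Finally, suppose that $u<b<v$. Again only rule 3 applies, and there are at most two charges from each side. If there are at most two in all, (ii) suffices. If there are three or four, both sides contribute, so $(L(b),b)$ and $(R(b),b)$ are both positive atoms of $D$. Moreover, two distinct edges on one side meet at height $b$. One of the concave functions $R$ and $-L$ therefore has a corner at $b$, and so does $W$. A concave function that meets a chord at an interior point is affine along that chord. Since $W$ is not affine on $[u,v]$,

$$W(b)>\min\{W(u),W(v)\}\ge w.$$

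By (ii), $\mu$ has at least two atoms at height $b$, which proves the claim.

Summing over heights gives $2n\le2m$. ■

**Proof of Theorem 1:** Put $\mu=\sum_j\lambda_j\delta_{(a_j,\mathbf b_j)}$, and define $\nu$ in the same way from $\theta'$. Then $g_{\mathbf x}=\mu_{\mathbf x}*F$ and $g'_{\mathbf x}=\nu_{\mathbf x}*F'$. Their characteristic functions are continuous in $\mathbf x$, so $\mathcal A$ is closed and contains $S$.

Fix $\mathbf x_0\in\mathcal A$, and set $U=\nu_{\mathbf x_0}$ and $V=\mu_{\mathbf x_0}$. Then $V*F=U*F'$. With $D^{\mathbf b}=\mu^{\mathbf b}*U-\nu^{\mathbf b}*V$, it follows that

$$U*(\mu^{\mathbf b}*F-\nu^{\mathbf b}*F')=D^{\mathbf b}*F,\qquad U*(g_{\mathbf x}-g'_{\mathbf x})=D_{\mathbf x}*F. \tag{5}$$

By Lemma 1, we have $\mathbf x\in\mathcal A$ if and only if $D_{\mathbf x}=0$. Likewise, (2) holds for all $\mathbf b$ if and only if $D=0$.

If $d=1$ and $\mathcal A$ has at least $m+1$ points, Lemma 2 gives $D=0$, and hence $\mathcal A=\mathbb R$. For general $d$, restrict both models to an affine line. After coincident regression functions are merged, they become models with one predictor and at most $m$ components. Therefore $\mathcal A$ contains every line that it meets in at least $m+1$ points.

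Apply this to lines parallel to the first axis. It shows that $\mathcal A\supset\mathbb R\times S_2\times\cdots\times S_d$. Taking the other axes in turn gives $\mathcal A=\mathbb R^d$. Now choose $\mathbf x$ outside finitely many hyperplanes, so that $(a,\mathbf b)\mapsto a+\mathbf x^\top\mathbf b$ is injective on the support of $D$. Then $D_{\mathbf x}=0$ forces $D=0$, which proves (a).

For (b), let $\theta$ and $\theta'$ have $k$ and $k'\le k$ components, and suppose that $\mathbf b_1$ occurs only once in $\theta$. Equation (2) at $\mathbf b_1$ says that

$$F=H*F',\qquad\text{where } H=\lambda_1^{-1}\delta_{-a_1}*\nu^{\mathbf b_1}.$$

Thus $H$ is a probability measure, say with $h$ atoms. Substituting into (2) and using Lemma 1 gives $\nu^{\mathbf b}=\mu^{\mathbf b}*H$ for every $\mathbf b$.

All these measures are nonnegative, so $\nu^{\mathbf b}$ has at least as many atoms as $\mu^{\mathbf b}$. At $\mathbf b_1$ it has $h$ atoms instead of one. Hence $k'\ge k+h-1$, which forces $h=1$. So $H$ is a point mass, and the parameter sets are equivalent. ■

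**Proof of Theorem 2:** We first replace the component distributions by finitely supported signed measures, in a way that respects translations.

Let $\mathcal N$ be the $\mathcal E$-module generated by all the $G_j$ and $G'_j$, and let $\mathcal V$ be their real linear span. Among these generators choose a maximal family $M_1,\ldots,M_r$ that is linearly independent over $\mathcal E$. For every generator $G$, maximality gives a nonzero $A_G\in\mathcal E$ with $A_G*G\in\sum_i\mathcal E*M_i$. Let $A$ be the convolution of all the $A_G$. It is nonzero by Lemma 1. Every $M\in\mathcal N$ then has a unique representation

$$A*M=\sum_{i=1}^rC_i(M)*M_i,\qquad C_i(M)\in\mathcal E.$$

The maps $C_i$ are $\mathcal E$-linear. By Lemma 1, they all vanish at $M$ only if $M=0$.

Since $\mathcal V$ is finite dimensional, the supports of all $C_i(M)$ with $M\in\mathcal V$ lie in one bounded interval. Choose $\tau$ larger than its length, and set

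$$T(M)=\sum_{i=1}^r\delta_{i\tau}*C_i(M).$$

The map $T:\mathcal N\to\mathcal E$ is $\mathcal E$-linear. It is injective on $\mathcal V$, because there the summands have disjoint supports. For nonzero $M\in\mathcal V$, let $\operatorname{top}(M)$ be the largest support point of $T(M)$. The *sign* of $M$ will mean the sign of the mass of $T(M)$ at that point.

For a slope $\mathbf b$ occurring in either model, let $\mathcal V_{\mathbf b}$ be the real span of the one or two component distributions having that slope. Put

$$H_{\mathbf b}(\mathbf x)=\sum_{j:\,\mathbf b_j=\mathbf b}\lambda_j(\mathbf x)G_j-\sum_{j:\,\mathbf b'_j=\mathbf b}\lambda'_j(\mathbf x)G'_j\in\mathcal V_{\mathbf b}.$$

For $\mathbf x\in\mathcal A$, applying $T$ to $g_{\mathbf x}-g'_{\mathbf x}=0$ gives

$$\sum_{\mathbf b}\delta_{\mathbf x^\top\mathbf b}*T(H_{\mathbf b}(\mathbf x))=0. \tag{6}$$

We now use the basic observation of tropical geometry that the leading terms of a vanishing sum must cancel (see Maclagan and Sturmfels, 2015). Suppose that not all $H_{\mathbf b}(\mathbf x)$ are zero. By (6), the maximum of $\operatorname{top}(H_{\mathbf b}(\mathbf x))+\mathbf x^\top\mathbf b$ over the nonzero terms is attained by two terms of opposite signs. In particular,

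$$v+\mathbf x^\top\mathbf b=\tilde v+\mathbf x^\top\tilde{\mathbf b} \tag{7}$$

for some $\mathbf b\ne\tilde{\mathbf b}$, where $v$ and $\tilde v$ are values of top on $\mathcal V_{\mathbf b}\setminus\{0\}$ and $\mathcal V_{\tilde{\mathbf b}}\setminus\{0\}$, respectively.

For (a), note that elements with distinct values of top are linearly independent. Thus top takes at most $\dim\mathcal V_{\mathbf b}$ values on $\mathcal V_{\mathbf b}\setminus\{0\}$. There are at most $2m$ pairs $(\mathbf b,v)$ in all, so (7) describes at most $\binom{2m}{2}=m(2m-1)$ hyperplanes. They do not cover $S$, so they do not cover $\mathcal A$. Hence all $H_{\mathbf b}(\mathbf x)$ vanish at some $\mathbf x\in\mathcal A$.

Because the proportions at this point are positive, every slope occurs in both models. After relabeling, $\lambda_j(\mathbf x)G_j=\lambda'_j(\mathbf x)G'_j$. Comparing total masses gives $G_j=G'_j$.

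Repeat the construction with the generators $G_1,\ldots,G_k$ alone. Each $\mathcal V_{\mathbf b}$ is now one dimensional, so (7) describes at most $\binom m2$ hyperplanes, depending only on the pairs $(\mathbf b_j,G_j)$. At every point of $\mathcal A$ outside them, all $H_{\mathbf b}(\mathbf x)$ vanish and the proportions agree. This proves (a).

For (b), the $H_{\mathbf b}$ do not depend on $\mathbf x$, and it suffices to show that they are all zero. Suppose not. Let $s_+$ and $s_-$ count the nonzero ones of each sign, so that $s_++s_-\le2m$. Only pairs of opposite signs are needed in (7). Thus $\mathcal A$, and hence $S$, is covered by $s_+s_-\le m^2$ hyperplanes, contrary to the assumption.

When $d=2$, fewer pairs are needed. For each nonzero $H_{\mathbf b}$, lift $\mathbf b$ to the point $(\mathbf b,\operatorname{top}(H_{\mathbf b}))\in\mathbb R^3$. For any $\mathbf x$, the slopes attaining the maximum are those whose lifts lie on one upper face of the convex hull of the lifted points. The upper faces project to a polygonal subdivision of the convex hull of the slopes, possibly of dimension less than two. Triangulate this subdivision, using as vertices all slopes whose lifts lie on upper faces.

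The result is a plane graph in which the maximizing slopes for each $\mathbf x$ span a connected subgraph. If $\mathbf x\in\mathcal A$, that subgraph contains both signs, so it has an edge joining opposite signs. Such edges form a planar bipartite graph on at most $2m$ vertices. For $m\ge2$, this graph has at most $4m-4$ edges. The corresponding lines (7) cover $\mathcal A$, and hence $S$. ■

**Proof of Corollary 2:** Pool parallel components and apply Theorem 2(b). This gives (2). The proof of Theorem 1(b), and hence of Corollary 1, uses the support only through (2). ■

## B The lower bound

We keep the notation of Section 5.3. The second case of the next proof uses independent swaps, a familiar way to reduce a question about permutations to one about subset sums, as in the Littlewood–Offord problem (Erdős, 1945).

**Lemma 3** *Let $\sigma$ be a uniformly random bijection. As $n\to\infty$, uniformly over affine hyperplanes $\Pi$ of $\Lambda$,*

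$$P(\ell_\sigma\subset\Pi)\le\frac{4+o(1)}{n^2}.$$

**Proof:** The hyperplane $\Pi$ is a level set of $\sum_ju_jx_j$, where the $u_j$ are not all equal. Adding one constant to all the $u_j$ does not change this function on $\Lambda$. By (4), the inclusion $\ell_\sigma\subset\Pi$ is equivalent to

$$\sum_ju_js_j=0\qquad\text{and}\qquad\sum_ju_j\alpha_{i_j}=\gamma, \tag{8}$$

where $\gamma$ does not depend on $\sigma$. Let $r=\lceil3\log_2n\rceil$, and take $n$ large enough that $n>4r$. Call a pair of indices $\{j,j'\}$ *unequal* if $u_j\ne u_{j'}$.

We need one property of the $\alpha_i$. *A line in the plane that is not parallel to an axis and is not the diagonal contains at most two points of the form $(\alpha_i,\alpha_{i'})$.* To see this, suppose that a line not parallel to an axis contains three such points, with index pairs $(i,i')$, $(j,j')$ and $(k,k')$. Then $i,j,k$ are distinct, as are $i',j',k'$, and

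$$(\alpha_j-\alpha_i)(\alpha_{k'}-\alpha_{i'})=(\alpha_k-\alpha_i)(\alpha_{j'}-\alpha_{i'}).$$

By algebraic independence, this is an identity of polynomials. The linear forms $\alpha_j-\alpha_i$ and $\alpha_k-\alpha_i$ are not proportional. Unique factorization therefore gives

$$\alpha_{j'}-\alpha_{i'}=\pm(\alpha_j-\alpha_i),\qquad\alpha_{k'}-\alpha_{i'}=\pm(\alpha_k-\alpha_i),$$

with the same sign in both equations. The minus sign would give $j=i'=k$, which is impossible. The plus sign puts all three points on the diagonal.

*Case 1: There are no $r$ disjoint unequal pairs.* Take a maximal collection of disjoint unequal pairs. The entries $u_j$ outside it are all equal, and we may take them to be zero. The number $e$ of nonzero entries then satisfies $1\le e\le2r-2$. If $e=1$, the first equation in (8) cannot hold.

If $e\ge2$, choose two nonzero entries, of the same sign if possible, and label them $u_1$ and $u_2$. With this choice, $u_1+u_2=0$ can occur only if $e=2$. Condition on $\sigma(j)$ for the other $e-2$ nonzero entries. The pair $(\sigma(1),\sigma(2))$ is then uniform on at least $(n-2r)^2$ possibilities.

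The first equation in (8) leaves at most two choices of $(s_1,s_2)$. The second puts $(\alpha_{i_1},\alpha_{i_2})$ on a line that is not parallel to an axis. If this line is the diagonal, then $i_1=i_2$ and $u_1+u_2=0$. In that event $e=2$, and the first equation gives $s_1=s_2$, contradicting $\sigma(1)\ne\sigma(2)$. Any other line leaves at most two choices of $(i_1,i_2)$. Hence

$$P(\ell_\sigma\subset\Pi)\le\frac4{(n-2r)^2}.$$

*Case 2: There are $r$ disjoint unequal pairs.* Fix such pairs $\{j_l,j'_l\}$ for $1\le l\le r$, and reveal the unordered sets $\sigma(\{j_l,j'_l\})$ in order of $l$. Put

$$c_l=|u_{j_l}-u_{j'_l}|>0,\qquad\Delta_l=c_l\,|\alpha_{i_{j_l}}-\alpha_{i_{j'_l}}|.$$

Call $l$ *bad* if $\Delta_l=0$, or if $\Delta_h/2\le\Delta_l\le2\Delta_h$ for some $h<l$. Otherwise call it *good*.

Given the earlier sets, the $l$th is a uniformly random pair from at least $n-2r+2$ unused elements. Thus $\Delta_l=0$ has conditional probability at most $1/(n-2r)$. If $\Delta_l>0$ and $i$ is the larger of $i_{j_l}$ and $i_{j'_l}$, then $c_l\alpha_i/2\le\Delta_l\le c_l\alpha_i$. For a given $h<l$, the inequalities $\Delta_h/2\le\Delta_l\le2\Delta_h$ therefore require

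$$\frac{\Delta_h}{2c_l}\le\alpha_i\le\frac{4\Delta_h}{c_l}.$$

At most four indices $i$ satisfy this. The $l$th set must then contain one of at most eight specified elements, an event of conditional probability at most $16/(n-2r)$.

Altogether, $l$ is bad with conditional probability at most $16r/(n-2r)$, whatever the earlier sets. A union bound over triples gives

$$P(\text{at least three indices are bad})\le r^3\left(\frac{16r}{n-2r}\right)^3=o(n^{-2}).$$

If at most two indices are bad, at least $r-2$ are good. Their values $\Delta_l$ are positive, and any two differ by a factor greater than two. All their subset sums are therefore distinct.

Condition on the unordered sets and on every value of $\sigma$ outside the good pairs. What remains is an independent fair choice of order within each good pair. The second sum in (8) equals a constant plus the sum of a uniformly random subset of the good $\Delta_l$. It equals $\gamma$ with probability at most $2^{2-r}\le4n^{-3}$. Thus $P(\ell_\sigma\subset\Pi)=o(n^{-2})$ in this case.

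The bounds in both cases do not depend on $\Pi$. ■

**Proof of Theorem 3:** Take $n=2\lfloor m/2\rfloor$, and identify $\mathbb R^d$ with $\Lambda\times\mathbb R^{d-n+1}$. Use the two models of Section 5.3, giving the extra predictors zero coefficients. They agree on every flat $\ell_\sigma\times\mathbb R^{d-n+1}$. Let $S$ consist of the points of these flats at which the parameter $c$ in (4) and all the extra coordinates belong to $\{0,1,\ldots,m^2\}$.

Suppose that $N\le m^2$ hyperplanes cover $S$. On each flat, the product of their defining affine functions is a polynomial of degree at most $m^2$. It vanishes on a grid with $m^2+1$ levels in each coordinate, so it vanishes identically. One of the hyperplanes therefore contains the whole flat. Such a hyperplane has the form $\Pi\times\mathbb R^{d-n+1}$, where $\Pi$ is a hyperplane of $\Lambda$ containing $\ell_\sigma$.

This holds for every $\sigma$, so Lemma 3 gives $1\le N(4+o(1))/n^2$. Since $n\ge m-1$, we conclude that $\kappa(S)\ge(1/4-o(1))m^2$, uniformly in $d\ge m-1$. ■
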